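# Round Complexity of Distributed Resource Allocation over Random Networks with Noisy Unlabeled Messages: A Square-Root Barrier on Regular Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many rounds $n$ agents need to solve a resource allocation (RA) problem with noisy observations, noisy messages and random link failures. The agents lie on an unknown $\Delta$-regular expander, with $\Delta$ even, whose directed links are active independently with probability $p$. Packets have bounded amplitude and suffer additive noise, for instance Gaussian. A receiver is not told which neighbor sent which packet. The costs are smooth and strongly convex, and the aggregate price response is strongly monotone. Gradients and resources are observed with Gaussian noises of variances $\sigma_\nu^2,\sigma_\delta^2\le1$. In the worst case, a total mean-square allocation error $\varepsilon\le 1/8$ takes

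$$
1+\frac{n\sigma_\nu^2+\sigma_\delta^2}{\varepsilon}+\frac{\min\{1/\varepsilon,\;n,\;\Delta^2\}}{p\Delta}
$$

rounds, up to powers of $\log(n/\varepsilon)$. The lower bound holds for every algorithm in this model, whatever its coding and memory. The upper bound is attained by a stochastic dual method that reads only the sum of the received packets. With exact local data and $\varepsilon\le1/n$, the cost is $p^{-1}\min\{\Delta,n/\Delta\}$. Thus degree $\sqrt n$ forces order $\sqrt n$ rounds even when no link fails, although very sparse and very dense expanders then need only polylogarithmically many.

## 1. Introduction

In a resource allocation (RA) problem, agents divide a common resource so as to minimize the sum of their private costs. Economic dispatch and demand response are typical examples. Center-free algorithms, such as the one in [2], solve it by repeated exchanges between neighbors.

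When these exchanges are unreliable, the usual remedy is stochastic approximation (SA), which averages the noise out with diminishing steps [3,4]. Yi, Lei and Hong [1] brought this approach to RA. They treated noisy gradients, noisy resources, random graphs and channel noise together, and proved almost sure convergence. For related consensus and optimization problems, later work gave asymptotic normality [5] and polynomial rates [6]. Noisy pairwise averaging was analyzed in [7,8], and [8] lists guarantees uniform in the population size among its open directions.

These results concern particular recursions. They leave open whether slow convergence is forced by the uncertainties of [1] or only by the chosen algorithm. An agent could, after all, encode its messages and correct errors. It is also unclear whether the spectral gap, the only property of the mean graph required in [1] besides symmetry, governs the best possible speed. Lower bounds based on cut capacities [9] detect bottlenecks, and expanders have none.

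The closest earlier results concern the noisy PULL model on the *complete* graph. Boczkowski, Feinerman, Korman and Natale [10] proved that spreading a bit from $s$ sources takes $\Omega(n/(hs^2))$ rounds when every agent samples $h$ noisy messages per round. Nearly matching protocols were given in [11,12]. For the complete graph, these papers already display the orders of the branches $1/\varepsilon$ and $n$ below. To our knowledge, the dependence on the degree was not known, even for computing an average.

We work throughout with regular graphs, independent directed links, bounded packets and unlabeled senders. The contributions are as follows.

(i) On an unknown $\Delta$-regular expander of even degree, no algorithm has worst-case error below order $1/(1+p\Delta k)$ after $k$ rounds, until $p\Delta k$ reaches order $\min\{n,\Delta^2\}$. The $1/k$ law familiar from SA is therefore unavoidable over this whole range.

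(ii) For smooth strongly convex costs with a strongly monotone aggregate response, a distributed algorithm attains this bound and the centralized statistical bound up to logarithms. It reaches any polynomially small communication error within a polylogarithmic multiple of that range. This gives the formula in the abstract (Theorem 3.7).

(iii) If the graph is known, a lower bound with $\Delta$ in place of $\min\{n,\Delta^2\}$ holds on *every* regular graph. It is attained up to logarithms on clustered expanders (Theorem 3.8).

Several tools are borrowed. Lemma 3.1 uses the "blanket" decomposition from the shuffle model of privacy [13]. Theorem 3.2 uses a Bobrovsky–Zakai inequality [14] with many test points, and Theorem 3.3 uses the second-moment method of sparse detection [15]. The algorithm combines modulo transmission [16], shrinking scales [17] and inexact dual gradient steps.

Section 2 gives the model and the algorithm. Section 3 proves the bounds, Section 4 applies them to demand response, and Section 5 concludes.

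## 2. Problem Formulation and Proposed Algorithm

For $\theta\in\mathbf R^n$, write $\bar\theta$ for the mean of its entries and $\operatorname{osc}\theta=\max_i\theta_i-\min_i\theta_i$. The first coordinate vector is $e_1$, and $P_\Omega$ is the projection onto $\Omega$. The centered Euclidean ball of radius $r$ is $\mathbb B_r$, with the dimension given by the context. Total variation distance is denoted by TV.

Positive constants $c,C$ may change from line to line. They depend only on $m,R,b,\gamma$ and the channel noise law, all defined below.

### 2.1. Problem Formulation

As in [1], agents $i\in\mathcal N=\{1,\dots,n\}$ must solve

$$
\min\ \sum_{i}f_i(x_i)\quad\text{subject to}\quad \sum_ix_i=\sum_id_i,\qquad x_i\in\Omega_i\subset\mathbf R^m, \tag{1}
$$

where $f_i,\Omega_i,d_i$ are private to agent $i$. The local response to a price $\lambda$ and the mean excess demand are

$$
x_i(\lambda)=\arg\min_{x\in\Omega_i}\{f_i(x)-\lambda^Tx\},\qquad G(\lambda)=\frac1n\sum_i\big(x_i(\lambda)-d_i\big).
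$$

**Assumption 1.** For fixed $R\ge2$ and $b\in(0,1]$, the following hold.

(i) Each $f_i$ is $R^{-1}$-strongly convex with an $R$-Lipschitz gradient. Each $\Omega_i\subset\mathbb B_{2R}$ is nonempty, closed and convex, and $\|d_i\|\le R$.

(ii) Some $\lambda^*\in\mathbb B_R$ satisfies $G(\lambda^*)=0$ and $\langle G(\lambda),\lambda-\lambda^*\rangle\ge b\|\lambda-\lambda^*\|^2$ for all $\lambda\in\mathbb B_R$.

The unique solution $X^*$ then has components $x_i^*=x_i(\lambda^*)$. Section 4 gives a simple sufficient condition for (ii). Our lower bounds use only the instances

$$
f_i(x)=\tfrac12\|x-c_ie_1\|^2,\quad d_i=g_ie_1,\quad \Omega_i=\mathbb B_{2R},\qquad c_i,g_i\in[-1,1]. \tag{2}
$$

They satisfy Assumption 1, and $x_i^*=(c_i-\bar c+\bar g)e_1$. We call them *load sharing* instances when all $c_i$ vanish.

**Assumption 2.** In each round, agent $i$ observes $d_i+\delta_i$, and also $\nabla f_i(x)+\nu_i$ at a point $x$ of its choice. The noises are independent, with laws $N(0,\sigma_\delta^2I)$ and $N(0,\sigma_\nu^2I)$, where $\sigma_\delta,\sigma_\nu\in[0,1]$.

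Let $\mathcal G$ be a simple undirected $\Delta$-regular graph on $\mathcal N$. Let $W$ be its adjacency matrix divided by $\Delta$. The *gap* of $\mathcal G$ is the second smallest eigenvalue of $I-W$. For a fixed $\gamma\in(0,1/6]$, let $\mathfrak G(n,\Delta)$ be the set of such graphs with gap at least $\gamma$.

**Assumption 3.** In each round, agent $j$ posts one packet $u_j$ in the unit ball of $\mathbf R^q$. For each ordered pair $(j,i)$ of neighbors in $\mathcal G$, agent $i$ receives $u_j+\zeta_{ij}$ with probability $p\in(0,1]$, and nothing otherwise. All link states and noises are independent. An agent sees the packets it receives in a round as an unordered multiset, called its *reception*.

**Assumption 4.** The noises $\zeta_{ij}$ have a positive continuous density $\varphi$ with mean zero and a finite exponential moment. Moreover,

$$
\chi:=\sup_{\|u\|\le1}\int\frac{\varphi(y-u)^2}{\underline\varphi(y)}\,dy<\infty,\qquad\text{where }\ \underline\varphi(y)=\min_{\|u\|\le1}\varphi(y-u).
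$$

Gaussian and Laplace noises qualify. The mean Laplacian is $p\Delta(I-W)$, so on a connected graph the network satisfies the random graph assumption of [1].

An *algorithm* is any measurable rule by which each agent chooses its queries, its packets and its final output $x_i$ from its own past. Agents may have unlimited memory and share a random seed. They may know their indices, their own sets $\Omega_i$ and all the parameters above. The *error* of an algorithm is $E\|X-X^*\|^2=\sum_iE\|x_i-x_i^*\|^2$.

Let $K(\varepsilon)$ be the least number of rounds in which one algorithm achieves error at most $\varepsilon$ for all problems satisfying Assumption 1 and all $\mathcal G\in\mathfrak G(n,\Delta)$. Let $K_{\mathcal G}(\varepsilon)$ be the same quantity for a single graph $\mathcal G$ known to all agents.

**Remark 2.1.** The recursion of [1] uses only the number and the sum of the received packets. It therefore belongs to this class once its packets are confined to the transmitter's range. Some amplitude limit is needed, since otherwise rescaling removes the noise. An agent may put its name in a packet, but the name then passes through the noise too.

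### 2.2. Distributed Algorithm

For a sufficiently large constant $C_0$, put

$$
N=\frac{C_0n}{\varepsilon},\qquad \ell=\log N,\qquad \tau=\Big\lceil\frac2\gamma\log(8\sqrt n)\Big\rceil,\qquad L=\lceil\log_2(2N^2)\rceil .
$$

The lazy matrix $\widetilde W=(I+W)/2$ has all its nontrivial eigenvalues in $[0,1-\gamma/2]$. Hence

$$
\operatorname{osc}(\widetilde W^\tau\theta)\le2e^{-\gamma\tau/2}\sqrt n\,\operatorname{osc}\theta\le\tfrac14\operatorname{osc}\theta. \tag{3}
$$

**Blocks.** In a *block of size $M$* with input $v\in[-1,1]^n$, agent $j$ posts $v_je_1$ for $T=\lceil M/(p\Delta)\rceil$ rounds. Agent $i$ adds the first coordinates of everything it receives and divides by $Tp\Delta$. The result $\hat v_i$ is an unbiased estimate of $(Wv)_i$.

**Exchanges.** Let $\operatorname{saw}(x)$ be the representative of $x$ modulo $2$ in $[-1,1)$. An *exchange at scale $r$* updates states $\theta_i\in\mathbf R$ by two blocks, with inputs

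$$
v_j^a=\operatorname{saw}\big(\theta_j/(4r)+a\big),\qquad a=0,1 .
$$

Since $|v_i^0|+|v_i^1|=1$, agent $i$ can choose $a$ with $|v_i^a|\le1/2$. It then sets

$$
\theta_i\leftarrow\theta_i+2r(\hat v_i^a-v_i^a). \tag{4}
$$

**Averaging.** Three routines estimate the mean of inputs $\theta_i\in[-1,1]$. Two of them use *digits*: every number in $[-1,1]$ is within $N^{-4}$ of a sum $\sum_{t=1}^B\pm2^{-t}$, where $B=\lceil4\log_2N\rceil$. Any value outside $[-1,1]$ is clipped before its digits are taken.

- *Routine A$(\vartheta)$.* Start with $r=2$. Repeat $L$ times: perform $\tau$ exchanges at scale $r$, then halve $r$. All blocks have size $M=C\tau^2\ell\,(1+1/(n\vartheta^2))$.
- *Routine B.* Apply A$(1/(3n))$ to each of the $B$ digit vectors. Multiply each result by $n$ and round to the nearest integer. Combine these digit sums into the mean.
- *Routine C.* Perform $\tau L$ multiplications by $\widetilde W$. To multiply by $W$, send each digit vector in a block of size $C\Delta^2\ell$, and round $\Delta\hat v_i$ to the nearest integer.

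Let AVERAGE be the fastest of A$(N^{-1/2})$, B and C. Set $\rho=(1-b^2/R^2)^{1/2}$ and $S=\lceil\ell/\log(1/\rho)\rceil$, so that $\rho^S\le1/N$.

---

**Distributed resource allocation algorithm (agent $i$)**

1. Let $\hat d_i$ be the mean of $\lceil C\ell(1+\sigma_\delta^2N/n)\rceil$ resource observations. Set $\lambda_i=0$.
2. Repeat $S$ times:
   - (a) From any point of $\Omega_i$, take $S$ steps $x\leftarrow P_{\Omega_i}\big(x-R^{-1}(\widehat{\nabla f_i}(x)-\lambda_i)\big)$. Each step uses the mean of $\lceil1+C\ell\sigma_\nu^2N\rceil$ gradient observations. Call the result $\tilde x_i$.
   - (b) Apply AVERAGE to each coordinate of $(\tilde x_i-\hat d_i)/(4R)$. Multiply the result by $4R$ to obtain $\hat G_i$.
   - (c) Set $\lambda_i\leftarrow P_{\mathbb B_R}(\lambda_i-bR^{-2}\hat G_i)$.
3. Perform (a) once more and output $\tilde x_i$.

---

All agents run the same program. They use no indices, no shared seed, and no knowledge of the graph beyond $n,\Delta,\gamma$.

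## 3. Complexity Analysis

Lemma 3.1 bounds the effect of one packet on one reception. Theorems 3.2 and 3.3 turn this into lower bounds for known and unknown graphs, and Lemma 3.4 adds the cost of the observations. Lemmas 3.5 and 3.6 analyze the averaging routines. Theorems 3.7 and 3.8 then give the round complexity.

Assumptions 1–4 are in force throughout. For an algorithm that runs for $k$ rounds, write

$$
\kappa=\frac{2\chi^2p}{\Delta},\qquad z=\kappa\Delta^2k=2\chi^2p\Delta k .
$$

Up to the factor $2\chi^2$, the number $z$ is the expected number of packets received by one agent.

**Lemma 3.1.** *Fix the packets of the $\Delta$ neighbors of an agent, and let $Q$ be the law of its reception. Let $Z$ be the likelihood ratio, relative to $Q$, produced by changing one of these packets. Let $Z'$ be produced by another such change, of the same packet or a different one. Then $|E_Q[ZZ']-1|\le\kappa$.*

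**Proof:** Both ratios have mean one. By the Cauchy–Schwarz inequality, it suffices to show that $E_Q(Z-1)^2\le\kappa$.

The output of one link lies in $\mathbf R^q\cup\{\emptyset\}$. For packet $u$, it has density $h_u(y)=p\varphi(y-u)$ and mass $h_u(\emptyset)=1-p$. Put $\underline h=\min_uh_u$ and $\beta=\int\underline h$. Cauchy–Schwarz gives $1=(\int\varphi)^2\le\chi\int\underline\varphi$, so $\beta\ge1/\chi$.

Simulate each of the $\Delta-1$ unchanged links as follows. With probability $\beta$ it is *blank*, and its output has density $\underline h/\beta$. Otherwise its output has density $(h_u-\underline h)/(1-\beta)$, where $u$ is its packet.

Reveal to the receiver which of these links are not blank, together with their outputs. This can only increase the chi-square divergence, and the law of the revealed data does not depend on the changed packet.

There remain $V=1+\operatorname{Bin}(\Delta-1,\beta)$ outputs. List them in uniformly random order. If the distinguished link carries $u$, their density relative to $(\underline h/\beta)^{\otimes V}$ is

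$$
\frac\beta V\sum_{a=1}^V\frac{h_u(y_a)}{\underline h(y_a)}\ \ge\ \beta .
$$

Replacing $u$ by $u'$ changes this density by the mean of $V$ terms. Under the reference measure, these terms are independent and centered, with second moment

$$
\beta\int\frac{(h_{u'}-h_u)^2}{\underline h}\le2\chi p\beta .
$$

The conditional divergence is thus at most $2\chi p/V$. Finally, $E[1/V]\le1/(\beta\Delta)\le\chi/\Delta$. ∎

### 3.1. Lower bound on every graph

**Theorem 3.2.** *On every $\Delta$-regular graph, even if it is known to the agents, every $k$-round algorithm has a load sharing instance with*

$$
E\|X-X^*\|^2\ge\frac1{4+\Delta(e^{z/\Delta}-1)} .
$$

**Proof:** Condition on the random seeds and the observation noises. Take $g=\xi$ uniform on $\{-1,1\}^n$. The packet of agent $j$ is now a function of $\xi_j$ and its past receptions.

Let $Y$ collect all receptions, and let $\xi^j$ be $\xi$ with entry $j$ reversed. Let $\Lambda_j(t)$ be the likelihood ratio of the receptions in the first $t$ rounds under $\xi^j$ relative to $\xi$. Put $\Lambda_j=\Lambda_j(k)$. Since $\xi$ is uniform,

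$$
E[\Lambda_jF(\xi,Y)]=E[F(\xi^j,Y)] \tag{5}
$$

whenever these expectations exist.

Let $n_{jl}\le\Delta$ be the number of common neighbors of $j$ and $l$, with $n_{jj}=\Delta$. Then $\sum_{j,l}n_{jl}=n\Delta^2$.

Given $\xi$ and the past, the receptions in round $t$ are independent, and reversing $\xi_j$ changes only the packet of $j$. By Lemma 3.1, the conditional mean of $\Lambda_j(t)\Lambda_l(t)$ equals $\Lambda_j(t-1)\Lambda_l(t-1)$ times a product of $n_{jl}$ factors, each within $\kappa$ of one. This product is within $e^{\kappa n_{jl}}-1$ of one. Induction on $t$ and convexity give

$$
\big|E[\Lambda_j\Lambda_l\mid\xi]-1\big|\le e^{k\kappa n_{jl}}-1\le\frac{n_{jl}}\Delta\,(e^{z/\Delta}-1). \tag{6}
$$

Fix an agent $i$. Its output is a function of $(\xi_i,Y)$. Define

$$
D=\sum_j\xi_j-n\,e_1^Tx_i,\qquad \psi=\frac12\sum_{j\ne i}\xi_j(1+\Lambda_j).
$$

We may assume that $ED^2<\infty$. For $j\ne i$, (5) gives $E[\xi_j\Lambda_jD]=E[-\xi_j(D-2\xi_j)]$. Hence $E[\psi D]=n-1$.

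Next, $\psi=\sum_{j\ne i}\xi_j+\frac12\sum_{j\ne i}\xi_j(\Lambda_j-1)$, and the second sum is centered given $\xi$. By (6),

$$
E\psi^2\le n+\frac{n\Delta}4(e^{z/\Delta}-1).
$$

Now use $ED^2\ge(n-1)^2/E\psi^2$ and $\|x_i-x_i^*\|^2\ge D^2/n^2$. Summing over $i$ and using $(1-1/n)^2\ge1/4$ proves the bound on average over $\xi$. It therefore holds for some $\xi$. ∎

### 3.2. Lower bound on an unknown graph

The preceding bound decays quickly once $z$ exceeds $\Delta$. On an unknown graph, the slow phase can last much longer. We show this by hiding the points at which a few agents are attached.

**Theorem 3.3.** *Let $\Delta$ be even and $\mathfrak G(n,\Delta)$ nonempty. Suppose that*

$$
z\le\tfrac1{40}\min\{n,\Delta^2\}.
$$

*Then every $k$-round algorithm has a graph in $\mathfrak G(n,\Delta)$ and a load sharing instance on which its error is at least $c/(1+z)$. Here $c$ is an absolute constant.*

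**Proof:** Let $\Delta_0$ be the constant of Lemma A.1. If $z\le\Delta$ or $\Delta<\Delta_0$, then $z/\Delta$ is bounded by an absolute constant, and Theorem 3.2 gives the claim. So assume that $\Delta_0\le\Delta<z\le n/40$, and put

$$
s=\Big\lfloor\sqrt{n/(40z)}\Big\rfloor\ge1 .
$$

Then $s\Delta\le\sqrt{n\Delta/40}\le n/40$.

*Step 1: the graphs.* Call $s$ agents *new* and the remaining $n'=n-s\ge n/2$ agents *old*. By Lemma A.1, there is a $\Delta$-regular graph $\mathcal G_0$ on the old agents with gap at least $7/8$.

Fix a maximal matching $\mathcal M$ of $\mathcal G_0$. Every edge of $\mathcal G_0$ meets an edge of $\mathcal M$, and each edge of $\mathcal M$ meets at most $2\Delta-1$ edges. Hence $|\mathcal M|\ge n'/4\ge n/8$.

Choose a uniformly random set $F\subset\mathcal M$ of $s\Delta/2$ edges. Assign $\Delta/2$ of them to each new agent by a fixed rule. If the edge $\{i,i'\}$ is assigned to $j$, replace it by $\{i,j\}$ and $\{i',j\}$. The resulting graph $\mathcal G_F$ is simple and $\Delta$-regular. Each old agent has at most one new neighbor.

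We check that $\mathcal G_F\in\mathfrak G(n,\Delta)$. For $x\in\mathbf R^n$, let $\mathcal E$ and $\mathcal E_0$ be the sums of $(x_i-x_j)^2$ over the edges of $\mathcal G_F$ and $\mathcal G_0$. Each deleted edge has been replaced by its own path of length two, so $\mathcal E_0\le2\mathcal E$. If $a$ is the mean of $x$ over the old agents, then

$$
\sum_{i\ \rm old}(x_i-a)^2\le\frac{8\mathcal E_0}{7\Delta}\le\frac{16\mathcal E}{7\Delta}.
$$

For a new agent $j$,

$$
(x_j-a)^2\le\frac2\Delta\sum_{i\sim j}\big[(x_j-x_i)^2+(x_i-a)^2\big].
$$

The new agents have disjoint neighborhoods, and $\Delta\ge4$. Therefore

$$
\sum_{i\in\mathcal N}(x_i-a)^2\le\Big[\Big(1+\frac2\Delta\Big)\frac{16}7+2\Big]\frac{\mathcal E}\Delta\le\frac{6\mathcal E}\Delta .
$$

The gap of $\mathcal G_F$ is thus at least $1/6$.

*Step 2: the new agents are nearly invisible.* Give the old agents $g_i=0$. Give all new agents $g_j=1$, or give them all $g_j=-1$. The optimal allocation is then $x_i^*=\pm(s/n)e_1$.

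Condition on the random seeds and observation noises. Let $P_\pm$ be the joint law of all receptions of the old agents, averaged over $F$. Let $Q$ be their law when the old agents run the same programs on $\mathcal G_0$, with no new agents present.

Fix a sign. Let $\omega$ collect the states and noises of all links *into* the new agents. Given $(F,\omega)$, every packet, old or new, is a function of the past receptions of the old agents. Let $\Lambda_{F,\omega}$ be the resulting likelihood ratio relative to $Q$, so that $dP_\pm/dQ=E_{F,\omega}\Lambda_{F,\omega}$.

For a given past, the law of the next round differs from its law under $Q$ only at the endpoints of $F$. At each endpoint, just one incoming packet is replaced.

Take an independent copy $(F',\omega')$. Since $\mathcal M$ is a matching, $F$ and $F'$ have exactly $2|F\cap F'|$ common endpoints. Applying Lemma 3.1 round by round gives

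$$
E_Q[\Lambda_{F,\omega}\Lambda_{F',\omega'}]\le(1+\kappa)^{2k|F\cap F'|}.
$$

The overlap $|F\cap F'|$ is hypergeometric, and $2\kappa k=2z/\Delta^2\le1$. By Lemma A.2,

$$
E_Q\Big(\frac{dP_\pm}{dQ}\Big)^2\le\exp\Big(\frac{|F|^2}{|\mathcal M|}(e^{2\kappa k}-1)\Big)\le\exp\Big(\frac{8s^2z}n\Big)\le e^{1/5}<\frac54 .
$$

It follows that $\mathrm{TV}(P_\pm,Q)\le1/4$, and so $\mathrm{TV}(P_+,P_-)\le1/2$.

*Step 3: the error.* For an old agent $i$, the number $y=e_1^Tx_i$ is a function of the receptions of the old agents. Since $(y-s/n)^2+(y+s/n)^2\ge2s^2/n^2$,

$$
\frac12E_{P_+}\Big(y-\frac sn\Big)^2+\frac12E_{P_-}\Big(y+\frac sn\Big)^2\ge\frac{s^2}{n^2}\big(1-\mathrm{TV}(P_+,P_-)\big)\ge\frac{s^2}{2n^2}.
$$

Sum over the $n'\ge n/2$ old agents and remove the conditioning. The error, averaged over $F$ and the sign, is at least $s^2/(4n)\ge1/(640z)$. Some graph and some sign attain this bound. ∎

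In the hidden construction, the algorithm may be told $\mathcal G_0$ and the names of the new agents. The new agents may even know their own neighbors. Only the old agents must be ignorant of $F$.

The remaining lower bound is the standard cost of noisy observations.

**Lemma 3.4.** *Even a center that holds all observations of $k$ rounds has, on some instance (2), error at least*

$$
\frac{(n-1)\sigma_\nu^2+\sigma_\delta^2}{k+\pi^2}.
$$

**Proof:** Draw all $c_i,g_i$ independently with density $\cos^2(\pi t/2)$ on $[-1,1]$. Its Fisher information is $\pi^2$. The observations amount to $k$ Gaussian measurements of each variable, so the variables remain independent under the posterior.

By Lemma A.3, their expected posterior variances are at least $\sigma_\nu^2/(k+\pi^2)$ and $\sigma_\delta^2/(k+\pi^2)$, respectively. Under the posterior,

$$
\sum_i\operatorname{Var}(c_i-\bar c+\bar g)=\Big(1-\frac1n\Big)\sum_i\operatorname{Var}c_i+\frac1n\sum_i\operatorname{Var}g_i .
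$$

The expectation of the left side bounds the Bayes error from below. ∎

### 3.3. Accuracy of the averaging routines

We first bound the errors $\eta_i=\hat v_i-(Wv)_i$ of a block. In one round, a link contributes $A(v_j+e_1^T\zeta)$, where $A$ is Bernoulli with mean $p$. For $|t|\le c$, Assumption 4 gives

$$
Ee^{t(A(v_j+e_1^T\zeta)-pv_j)}\le\exp\Big(p\big[Ee^{t(v_j+e_1^T\zeta)}-1-tv_j\big]\Big)\le e^{Cpt^2}.
$$

These contributions are independent. For $0<x\le1$ and any set $I\subset\mathcal N$ chosen before the block, Chernoff's bound yields

$$
P(|\eta_i|>x)\le2e^{-cMx^2},\qquad P\Big(\Big|\frac1n\sum_{i\in I}\eta_i\Big|>x\Big)\le2e^{-cnMx^2}. \tag{7}
$$

**Lemma 3.5.** *Let the gap be at least $\gamma$, and let $1/N\le\vartheta\le1$. Routine A$(\vartheta)$ takes at most*

$$
C\ell^5\Big(1+\frac{1+1/(n\vartheta^2)}{p\Delta}\Big)
$$

*rounds. With probability at least $1-N^{-6}$, its outputs are within $\vartheta$ of the mean input and within $N^{-2}$ of one another.*

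**Proof:** There are $2\tau L=O(\ell^2)$ blocks, which gives the duration.

For each block, let $I$ be the set of agents that use it in (4). This set is determined before the block begins. By (7) and a union bound, with probability at least $1-N^{-6}$ every block satisfies

$$
\max_i|\eta_i|\le\frac1{16\tau},\qquad\Big|\frac1n\sum_{i\in I}\eta_i\Big|\le C\sqrt{\frac\ell{nM}}. \tag{8}
$$

We work on this event.

Suppose that $\operatorname{osc}\theta<2r$ before an exchange. For the index $a$ chosen by agent $i$, the number $v_i^a+(\theta_j-\theta_i)/(4r)$ lies in $(-1,1)$. It is congruent to $v_j^a$ modulo $2$, so it equals $v_j^a$. Thus (4) is exactly

$$
\theta_i\leftarrow(\widetilde W\theta)_i+2r\eta_i^a . \tag{9}
$$

Now suppose that a group of $\tau$ exchanges starts with $\operatorname{osc}\theta\le r$. Multiplication by $\widetilde W$ does not increase oscillation, and each error vector in (9) has oscillation at most $r/(4\tau)$. The oscillation therefore stays below $5r/4$, and (9) applies throughout the group. By (3), the oscillation at its end is at most $r/4+r/4=r/2$.

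By induction this holds in every group, and the final oscillation is at most $2\cdot2^{-L}\le N^{-2}$.

The matrix $\widetilde W$ preserves the mean. By (8), an exchange at scale $r$ moves the mean by at most $Cr\sqrt{\ell/(nM)}$. The scales decrease geometrically, so the total displacement is at most $C\tau\sqrt{\ell/(nM)}$. The choice of $M$ makes this at most $\vartheta/2$. Since $N^{-2}\le\vartheta/2$, the claim follows. ∎

**Lemma 3.6.** *Let the gap be at least $\gamma$. AVERAGE takes at most*

$$
C\ell^6\Big(1+\frac{\min\{N/n,\;n,\;\Delta^2\}}{p\Delta}\Big)
$$

*rounds. With probability at least $1-N^{-3}$, its outputs are within $N^{-1/2}$ of the mean input and within $N^{-1}$ of one another.*

**Proof:** For Routine A$(N^{-1/2})$, Lemma 3.5 gives the claim with the term $N/n$.

In Routine B, the sum of a digit vector is an integer, and every agent estimates it within $1/3$. With probability at least $1-BN^{-6}$, all digit sums are therefore recovered exactly. The outputs then coincide and have error at most $N^{-4}$. The duration is at most $C\ell^6(1+n/(p\Delta))$.

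In Routine C, $\Delta(Wv)_i$ is an integer for each digit vector $v$. By (7), with probability at least $1-N^{-3}$, all $B\tau L$ blocks have $\max_i|\eta_i|<1/(2\Delta)$. Rounding then removes the channel noise completely.

On this event the states stay in $[-1,1]$, and each multiplication by $\widetilde W$ has error at most $N^{-4}$ in the maximum norm. By (3), the final error is at most $\tau LN^{-4}+N^{-2}\le1/(2N)$. The duration is at most $C\ell^4(1+\Delta^2/(p\Delta))$. ∎

### 3.4. Round complexity

For $D\ge1$, define

$$
\Gamma(D)=1+\frac{n\sigma_\nu^2+\sigma_\delta^2}\varepsilon+\frac{\min\{1/\varepsilon,\;D\}}{p\Delta}.
$$

**Theorem 3.7.** *Suppose that Assumptions 1–4 hold, $\Delta$ is even and $\mathfrak G(n,\Delta)$ is nonempty. For all $p\in(0,1]$ and $0<\varepsilon\le1/8$,*

$$
c\,\Gamma\big(\min\{n,\Delta^2\}\big)\ \le\ K(\varepsilon)\ \le\ C\,\Gamma\big(\min\{n,\Delta^2\}\big)\log^7(n/\varepsilon).
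$$

*The upper bound is attained by the algorithm of Section 2.2.*

**Proof:** *Lower bound.* Suppose that $k$ rounds suffice. Theorem 3.2 gives $k\ge1$ and

$$
z\ge\Delta\log\Big(1+\frac1{2\Delta\varepsilon}\Big)\ge c\min\{1/\varepsilon,\Delta\}. \tag{10}
$$

In particular, $z\ge c$. By Theorem 3.3, either $z>\min\{n,\Delta^2\}/40$ or $1+z\ge c/\varepsilon$. In both cases,

$$
p\Delta k\ge c\min\{1/\varepsilon,n,\Delta^2\}.
$$

Since $k\ge1$, Lemma 3.4 also gives $k\ge c(n\sigma_\nu^2+\sigma_\delta^2)/\varepsilon$. Adding the three bounds proves the first inequality.

*Upper bound.* By Gaussian tail bounds and Lemma 3.6, the following all hold with probability at least $1-1/N$:

- every $\|\hat d_i-d_i\|\le1$, and $\|n^{-1}\sum_i(\hat d_i-d_i)\|\le N^{-1/2}$;
- every averaged gradient has error at most $N^{-1/2}$;
- every call of AVERAGE satisfies the conclusion of Lemma 3.6.

The first item ensures that the inputs of AVERAGE lie in $[-1,1]$. We work on this event.

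The exact projected gradient map in step (a) contracts by the factor $1-R^{-2}\le\rho$, and its fixed point is $x_i(\lambda_i)$. Hence

$$
\|\tilde x_i-x_i(\lambda_i)\|\le4R\rho^S+\frac{N^{-1/2}}{R(1-\rho)}\le CN^{-1/2}. \tag{11}
$$

The vectors $\hat G_i$ differ from one another by at most $C/N$, and projection is nonexpansive. Throughout the run, therefore,

$$
\max_i\|\lambda_i-\lambda_1\|\le CS/N\le CN^{-1/2}. \tag{12}
$$

Strong convexity makes each response $x_i(\cdot)$, and hence $G$, $R$-Lipschitz. Together with (11) and (12), this gives $\|\hat G_1-G(\lambda_1)\|\le CN^{-1/2}$.

For $\lambda\in\mathbb B_R$, Assumption 1(ii) yields

$$
\|\lambda-bR^{-2}G(\lambda)-\lambda^*\|^2\le(1-b^2/R^2)\,\|\lambda-\lambda^*\|^2 .
$$

Each price update thus satisfies $\|\lambda_1^{\rm new}-\lambda^*\|\le\rho\|\lambda_1-\lambda^*\|+CN^{-1/2}$. After $S$ updates, $\|\lambda_1-\lambda^*\|\le CN^{-1/2}$. By (11) and (12), every output is within $CN^{-1/2}$ of $x_i^*$.

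Outside the good event, the outputs still lie in $\Omega_i$, so $\|X-X^*\|^2\le16R^2n$. The error is consequently at most $Cn/N$, with $C$ independent of $C_0$. This is at most $\varepsilon$ when $C_0$ is large enough.

Step 1 takes $O(\ell(1+\sigma_\delta^2/\varepsilon))$ rounds. All executions of (a) together take $O(\ell^3(1+n\sigma_\nu^2/\varepsilon))$ rounds. There are $mS=O(\ell)$ calls of AVERAGE. Lemma 3.6 now gives the stated duration. ∎

We finally consider known graphs. Let $4$ divide $\Delta$, and let $H$ be a $4$-regular graph on $4n/\Delta$ vertices with gap at least $\gamma$. Replace each vertex by a cluster of $\Delta/4$ agents, and each edge by a complete bipartite graph. We call the result a *clustered expander*. Its matrix $W$ has the same nonzero eigenvalues as that of $H$, so it belongs to $\mathfrak G(n,\Delta)$.

**Theorem 3.8.** *Suppose that Assumptions 1–4 hold and $0<\varepsilon\le1/8$. Every $\Delta$-regular graph satisfies $K_{\mathcal G}(\varepsilon)\ge c\,\Gamma(\Delta)$. Every clustered expander satisfies $K_{\mathcal G}(\varepsilon)\le C\,\Gamma(\Delta)\log^9(n/\varepsilon)$.*

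**Proof:** The lower bound follows from (10) and Lemma 3.4, both of which allow the graph to be known.

For the upper bound, greedily color the edges of $H$ with 25 colors so that each color class is an induced matching. This is possible because an edge conflicts with at most 24 others. One color class corresponds to disjoint copies of $K_{\Delta/4,\Delta/4}$ with no edges between different copies.

Let the agents outside these copies post zero. Inside a copy, $4\hat v_i$ estimates the mean input of the opposite cluster. The bounds (7) hold for these estimates with $n$ replaced by $\Delta/2$ and with different constants. Each copy has gap at least one. Hence the proofs for Routines A and B apply inside it, with the same $N$.

Run Routine B for each color in turn, always on the same inputs. After $O(\ell^6/p)$ rounds, every agent knows, within $N^{-4}$, the mean input of each of the four copies containing its cluster. The average of these four numbers is its cluster's entry of $\widetilde W_H$ applied to the vector of cluster means. Here $\widetilde W_H$ is the lazy matrix of $H$.

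Repeat this operation $\tau L$ times. By (3) and a union bound, this achieves the accuracy and confidence of Lemma 3.6 in $O(\ell^8/p)$ rounds. Let AVERAGE be the faster of this routine and A$(N^{-1/2})$. The proof of Theorem 3.7 then gives the claim. ∎

## 4. Demand Response Management

Consider the multi-period demand response problem of [1]. Aggregator $i$ chooses a load profile $x_i\in\mathbf R^m$ in a polytope $\Omega_i$ of capacity, ramping and energy constraints. It has a quadratic disutility, and $d_i$ is its scheduled generation.

Suppose that Assumption 1(i) holds and that there is a clearing price $\lambda^*\in\mathbb B_R$. Assumption 1(ii) then holds whenever a fixed fraction of the aggregators have room to adjust.

Indeed, let a fraction $a>0$ of the sets $\Omega_i$ contain a ball of radius $r_0$ around $x_i^*$. Strong convexity gives, for every agent,

$$
\langle x_i(\lambda)-x_i^*,\lambda-\lambda^*\rangle\ge R^{-1}\|x_i(\lambda)-x_i^*\|^2 .
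$$

For an agent with room, either $\|x_i(\lambda)-x_i^*\|\ge r_0$, or $x_i(\lambda)$ is interior. In the latter case, $\lambda-\lambda^*=\nabla f_i(x_i(\lambda))-\nabla f_i(x_i^*)$. Since $\|\lambda-\lambda^*\|\le2R$, both cases give

$$
\|x_i(\lambda)-x_i^*\|\ge R^{-1}\min\{r_0/2,1\}\,\|\lambda-\lambda^*\| .
$$

We may therefore take $b=aR^{-3}\min\{r_0/2,1\}^2$.

**Example 4.1.** Take exact local observations and $\varepsilon=n^{-2}$. Theorem 3.7 gives the following worst-case numbers of rounds on an unknown expander, up to powers of $\log n$.

| Order of $\Delta$ | $1$ | $n^{1/4}$ | $n^{1/2}$ | $n^{3/4}$ | $n$ |
|---|---|---|---|---|---|
| Fixed link reliability $p$ | $1$ | $n^{1/4}$ | $n^{1/2}$ | $n^{1/4}$ | $1$ |
| One packet per round on average, $p=1/\Delta$ | $1$ | $n^{1/2}$ | $n$ | $n$ | $n$ |

The gap is bounded below by the same constant in every column. In a sparse network, each agent can decode the exact sum of its neighbors' digits. In a dense network, the population as a whole can decode the global sum. Near degree $\sqrt n$, both methods are slow, and Theorem 3.3 shows that no other method is substantially faster.

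The communication term matters only when local observations are accurate enough. If $\sigma_\delta>0$ is fixed and $p\Delta\ge1$, it is dominated by the observation term. The proposed algorithm then matches a center that holds all observations, up to logarithms and uniformly in $n$.

**Remark 4.2.** For scalar Gaussian channel noise of variance $\mu^2$,

$$
\chi\le Ee^{(2|\zeta|+2)/\mu^2}\le2e^{4/\mu^2}.
$$

Theorems 3.2 and 3.3 depend on the noise only through $\chi$. Their bounds on the number of rounds therefore lose only a factor $n^{o(1)}$ as long as the signal-to-noise ratio $\mu^{-2}$ is $o(\log n)$.

## 5. Conclusions

We determined the round complexity of regular strongly convex RA problems on unknown regular expanders, up to logarithmic factors. The model has independent link failures and noisy, bounded, unlabeled packets. The $1/k$ error law is unavoidable until each agent has received order $\min\{n,\Delta^2\}$ packets. The spectral gap does not determine this threshold.

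The restrictions matter. If packets carried error-free link labels, repetition would make each link reliable, and the communication term would be at most $1/p$ up to logarithms. Our lower bounds also do not cover an average power limit in place of an amplitude limit. Irregular graphs, correlated link failures and the exact logarithmic factors are not treated. For the hardest *known* expander, we have only placed the threshold between $\Delta$ and $\min\{n,\Delta^2\}$.

## Appendix

The following published results were used.

**Lemma A.1** ([18,19]). *There is an absolute constant $\Delta_0\ge4$ such that, for every even $\Delta\ge\Delta_0$ and every $n'\ge2\Delta$, some simple $\Delta$-regular graph on $n'$ vertices has gap at least $7/8$.*

Indeed, with probability tending to one, all nontrivial adjacency eigenvalues of a uniformly random $\Delta$-regular graph are $O(\sqrt\Delta)$ in absolute value. This is proved in [18] for $\Delta\le(n')^{2/3}$ and in [19] for $(n')^{1/2}\le\Delta\le n'/2$.

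**Lemma A.2** (a consequence of [20, Theorem 4]). *Let $F,F'$ be independent uniformly random $f$-element subsets of a finite set $\mathcal M$. For $t\ge0$,*

$$
Ee^{t|F\cap F'|}\le\Big(1+\frac f{|\mathcal M|}(e^t-1)\Big)^f\le\exp\Big(\frac{f^2}{|\mathcal M|}(e^t-1)\Big).
$$

**Lemma A.3** (van Trees inequality [21]). *Let a scalar parameter have an absolutely continuous density on a compact interval, vanishing at the endpoints, with Fisher information $J$. Every estimator based on $k$ independent measurements with $N(0,\sigma^2)$ errors, $\sigma>0$, has Bayes mean-square error at least $1/(k/\sigma^2+J)$.*

## References

[1] P. Yi, J. Lei, Y. Hong, Distributed resource allocation over random networks based on stochastic approximation, arXiv:1511.07974, 2015.

[2] L. Xiao, S. Boyd, Optimal scaling of a gradient method for distributed resource allocation, J. Optim. Theory Appl. 129 (2006) 469–488.

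[3] S. Kar, J. M. F. Moura, Distributed consensus algorithms in sensor networks with imperfect communication: link failures and channel noise, IEEE Trans. Signal Process. 57 (2009) 355–369.

[4] K. Srivastava, A. Nedić, Distributed asynchronous constrained stochastic optimization, IEEE J. Sel. Top. Signal Process. 5 (2011) 772–790.

[5] J. Lei, H.-F. Chen, H.-T. Fang, Asymptotic properties of primal-dual algorithm for distributed stochastic optimization over random networks, arXiv:1607.06623, 2016.

[6] Y. Wang, M. Wang, X. Cao, Noise-robust distributed optimization over directed graphs with row stochastic matrices, arXiv:2609.29481, 2026.

[7] F. Mallmann-Trenn, Y. Maus, D. Pajak, Noidy conmunixatipn: on the convergence of the averaging population protocol, arXiv:1904.10984, 2019.

[8] L. Gąsieniec, Ł. Kuszner, P. Spirakis, G. Stachowiak, Cooling noisy population protocols: vanishing-gain averaging and localisation under persistent errors, arXiv:2611.26266, 2026.

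[9] O. Ayaso, D. Shah, M. A. Dahleh, Information theoretic bounds for distributed computation over networks of point-to-point channels, IEEE Trans. Inf. Theory 56 (2010) 6020–6039.

[10] L. Boczkowski, O. Feinerman, A. Korman, E. Natale, Limits for rumor spreading in stochastic populations, arXiv:1712.08507, 2017.

[11] A. Clementi, L. Gualà, E. Natale, F. Pasquale, G. Scornavacca, L. Trevisan, Consensus needs broadcast in noiseless models but can be exponentially easier in the presence of noise, arXiv:1807.05626, 2018.

[12] N. D'Archivio, A. Korman, E. Natale, R. Vacus, Fast and robust information spreading in the noisy PULL model, arXiv:2411.02560, 2024.

[13] B. Balle, J. Bell, A. Gascón, K. Nissim, The privacy blanket of the shuffle model, in: Proc. CRYPTO, 2019.

[14] B. Z. Bobrovsky, M. Zakai, A lower bound on the estimation error for certain diffusion processes, IEEE Trans. Inf. Theory 22 (1976) 45–52.

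[15] Yu. I. Ingster, I. A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, 2003.

[16] Y. Lu, C. De Sa, Moniqua: modulo quantized communication in decentralized SGD, in: Proc. ICML, 2020.

[17] T. Li, M. Fu, L. Xie, J.-F. Zhang, Distributed consensus with limited communication data rate, IEEE Trans. Autom. Control 56 (2011) 279–292.

[18] N. Cook, L. Goldstein, T. Johnson, Size biased couplings and the spectral gap for random regular graphs, Ann. Probab. 46 (2018) 72–125.

[19] K. Tikhomirov, P. Youssef, The spectral gap of dense random regular graphs, Ann. Probab. 47 (2019) 362–419.

[20] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[21] R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1 (1995) 59–79.
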